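# How many sample quantiles of discrete data can be bootstrapped jointly?

Claude

*Autonomous unpublished manuscript*

**Abstract** At a level in the range of a discrete distribution function, the sample quantile fluctuates between two support points. Jentsch and Leucht (2016) showed that the uncentered $m$-out-of-$n$ bootstrap reproduces the joint law of a fixed number of such quantiles if $m\to\infty$ and $m=o(n)$. We let the number of quantiles grow. Suppose that the data are i.i.d., that $m=o(n)$, and that the atoms involved are large compared with $m^{-1/2}$. We prove that the bootstrap is consistent in total variation if and only if $mR_n/n\to0$ in probability. Here $R_n$ is the number of runs in the sequence recording which sample quantiles are correct. We also give a necessary and sufficient condition for the Kolmogorov–Smirnov distance. For a fair die with $K\to\infty$ faces and all levels $j/K$, we determine exactly which $m\to\infty$ work. A consistent choice exists in total variation if and only if $K=o(n^{2/5})$, and in Kolmogorov–Smirnov distance if and only if $K=o((n/\log\log n)^{1/2})$. In the critical window, the total variation distance converges to a constant governed by the local time of a Brownian bridge.

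**Keywords** Bootstrap inconsistency · Discrete quantiles · Growing dimension · Local time · $m$-out-of-$n$ bootstrap

## 1 Introduction

When the bootstrap of Efron (1979) fails, a standard remedy is to draw only $m=o(n)$ observations; see Bickel et al. (1997) and Bickel and Sakov (2008). Jentsch and Leucht (2016) established both the failure and the remedy for sample quantiles of discrete data. Their Theorem 8 covers any fixed vector of quantiles. In practice one often reports a whole grid of quantiles, and it is natural to ask how large this grid may be.

We first fix some notation. For i.i.d. observations $X_1,\dots,X_n$ with discrete distribution function $F$ and empirical distribution function $\widehat F_n$, let $Q_p=F^{-1}(p)$ and $\widehat Q_p=\widehat F_n^{-1}(p)$. Given levels $p_1<\dots<p_d$, put $\widehat Q=(\widehat Q_{p_1},\dots,\widehat Q_{p_d})$. Let $\widehat Q^*_m$ be the same vector computed from $m$ independent draws from $\widehat F_n$. We study

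$$d_{KS}=\sup_{x\in\mathbb R^d}\big|P^*(\widehat Q_m^*\le x)-P(\widehat Q\le x)\big|,\qquad d_{TV}=\sup_{A\subset\mathbb R^d}\big|P^*(\widehat Q_m^*\in A)-P(\widehat Q\in A)\big|.$$

The second distance also controls sets that are selected after inspecting the bootstrap output, such as the set of its most probable values. The interesting levels are the *tie levels*, for which $F(Q_p)=p$. There $\widehat Q_p$ equals $Q_p$ or the next support point, each with limiting probability $1/2$. For fixed $F$ and fixed levels, the limit law has finite support and the two notions of consistency coincide.

*Toy example: die roll data.* Let $F$ be uniform on $\{1,\dots,K\}$ and take the levels $j/K$, $j=1,\dots,K-1$. For $K=2$ this is the coin flip of Jentsch and Leucht (2016). If $n/K^2$ is large, then with high probability $\widehat Q_{j/K}$ equals $j$ when $\widehat F_n(j)\ge j/K$, and $j+1$ otherwise. Thus $\widehat Q$ records the signs of an approximate Brownian bridge at $K-1$ points.

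*Toy example: bootstrapping die roll data.* In the bootstrap world, this bridge acquires a random drift, namely $\sqrt{m/n}$ times the bridge of the original sample. Counting parameters suggests that the drift is negligible only if $mK/n\to0$. Since $m/K^2\to\infty$ is needed as well, one would expect a barrier at $K\asymp n^{1/3}$. However, the signs react to the drift only where the bridge is near zero, which happens at about $\sqrt K$ points. We show that the correct condition is $m\sqrt K/n\to0$, so that the barrier lies at $n^{2/5}$.

This mechanism is general. For arbitrary tie levels whose atoms are large compared with $m^{-1/2}$, we show that the role of the dimension is played by the number of runs of correct and incorrect sample quantiles. We also obtain an asymptotic formula for $d_{TV}$. It rests on a dimension-free estimate for Gaussian vectors conditioned on a convex cone.

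The closest earlier work, besides Jentsch and Leucht (2016), is by Hall and Miller (2009). They prove consistency of the $m$-out-of-$n$ bootstrap for the rank of a tied population. They allow the number of populations to diverge when the limit law of the rank has bounded support. Chernozhukov et al. (2020) construct simultaneous bands for discrete quantile functions by inverting bands for $F$, which avoids the law of $\widehat Q$. The high-dimensional bootstrap theory of Chernozhukov et al. (2017) treats centered sums over classes of sets such as rectangles. Banerjee and Chakrabarty (2025) give rates for the $m$-out-of-$n$ bootstrap of a single Studentized quantile. To our knowledge, no necessary and sufficient condition for a growing vector of discrete sample quantiles is available in this literature.

Section 2.1 states the results for the die, and Sect. 2.2 those for general distributions. Section 3 concludes. Proofs and auxiliary results are collected in the Appendix.

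## 2 The $m$-out-of-$n$ bootstrap for many sample quantiles

Throughout, $F$, $d$, the levels and $m$ may depend on $n$. We write $\Phi$ and $\varphi$ for the distribution function and density of a standard normal variable $N$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Die roll data

**Theorem 1** (Consistency thresholds) *Consider the fair die with all levels $j/K$, where $K\to\infty$ and $m\to\infty$.*

(i) *$d_{KS}\xrightarrow{P}0$ if and only if $m/K^2\to\infty$ and $m\log\log K/n\to0$. Such an $m$ exists if and only if $K=o((n/\log\log n)^{1/2})$.*

(ii) *$d_{TV}\xrightarrow{P}0$ if and only if $m/K^2\to\infty$ and $m\sqrt K/n\to0$. Such an $m$ exists if and only if $K=o(n^{2/5})$.*

The transition in (ii) has a limiting profile. Let $L$ be the local time at zero of a standard Brownian bridge on $[0,1]$. It satisfies $P(L>x)=e^{-x^2/2}$; see Pitman (1999).

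**Theorem 2** (The critical window) *There is an absolute constant $\kappa\in(0,\infty)$ with the following property. In the setting of Theorem 1, suppose that $m/K^2\to\infty$, $m/n\to0$ and $m\sqrt K/n\to\tau\in[0,\infty]$. Then*

$$d_{TV}\xrightarrow{P}E\Big[2\Phi\Big(\tfrac12\sqrt{\kappa\tau L}\Big)-1\Big]=E\exp\Big(-\frac{8N^4}{\kappa^2\tau^2}\Big),$$

*where the limit is read as $0$ for $\tau=0$ and as $1$ for $\tau=\infty$.*

In particular, the bootstrap law can be consistent in Kolmogorov–Smirnov distance and yet asymptotically singular to the true law. This happens, for instance, for $K\asymp n^{0.45}$ and $m\asymp n^{0.95}$.

**Remark 3** (Choice of $m$) For $m\asymp n^\beta$ with $0<\beta<1$, consistency in total variation holds exactly when $K=o(n^{\min\{\beta/2,\,2-2\beta\}})$. The rule of thumb $m=n^{2/3}$ in Remark 13 of Jentsch and Leucht (2016) therefore covers $K=o(n^{1/3})$. The choice $m\asymp n^{4/5}$ works whenever any choice does.

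### 2.2 General setup

Let the support of $F$ have no accumulation point, and let $0<p_1<\dots<p_d<1$ be tie levels. Put $v_j=Q_{p_j}$ and let $v_j^+$ be the next support point. Denote by $a$ the smallest of the probabilities $P(X_1=v_j)$ and $P(X_1=v_j^+)$, $j\le d$. Our standing assumption will be

$$m/n\to0\quad\text{and}\quad ma^2\to\infty. \tag{A}$$

For fixed $F$ and fixed levels, (A) is the condition of Jentsch and Leucht (2016).

The results are expressed through a Gaussian model that depends only on the levels. Put

$$u_j=\log\frac{p_j}{1-p_j},\qquad \Delta_j=u_{j+1}-u_j,\qquad \varrho_j=e^{-\Delta_j/2}.$$

For a standard normal vector $\eta\in\mathbb R^d$, define

$$Z_1=\eta_1,\qquad Z_{j+1}=\varrho_jZ_j+(1-\varrho_j^2)^{1/2}\eta_{j+1}.$$

Then $(Z_j)$ is a stationary Ornstein–Uhlenbeck process observed at the times $u_j$. Equivalently, $Z_j=B(p_j)/\sqrt{p_j(1-p_j)}$ for a Brownian bridge $B$. Let $s=s(\eta)\in\{-1,1\}^d$ be the vector of signs of the $Z_j$, let $R$ be its number of runs, and put

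$$V=\big|E(\eta\mid s)\big|^2,$$

where $|\cdot|$ is the Euclidean norm.

**Theorem 4** (Size of the bootstrap error) *For all $m\le n$,*

$$E\Big|\,d_{TV}-E\Big[2\Phi\Big(\tfrac12\sqrt{mV/n}\Big)-1\Big]\Big|\le C\Big\{\frac1{a\sqrt m}+\Big(\frac mn\Big)^{1/3}\Big\}.$$

Hence, under (A), $d_{TV}$ is asymptotically nonrandom, and $V$ acts as an effective dimension. The next theorem replaces $V$ by a simple count. Let $R_n$ be the number of runs in the binary sequence $1(\widehat Q_{p_j}=Q_{p_j})$, $j=1,\dots,d$.

**Theorem 5** (The runs criterion) *Under (A),*

(i) *$d_{TV}\xrightarrow{P}0$ if and only if $mR_n/n\xrightarrow{P}0$;*

(ii) *$d_{TV}\xrightarrow{P}1$ if and only if $mR_n/n\xrightarrow{P}\infty$.*

*The same equivalences hold with $R$ in place of $R_n$. Moreover, for any levels, $EV$ and the Shannon entropy of $s$ lie between $c\,ER$ and $C\,ER$, where*

$$ER=1+\frac1\pi\sum_{j<d}\arccos\varrho_j. \tag{1}$$

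**Example 6** Assume (A).

(i) Since $\arccos\varrho_j\le\sqrt{\Delta_j}$, we have $ER\le1+\{d(u_d-u_1)\}^{1/2}$. For levels bounded away from $0$ and $1$, the condition $m\sqrt d/n\to0$ therefore suffices, however the levels are arranged.

(ii) Let $P(X_1=j)=2^{-j}$ and $p_j=1-2^{-j}$. Then $cd\le ER$ and $R\le d$. So consistency in total variation holds if and only if $md/n\to0$. Extreme levels count fully.

(iii) Let the levels be equally spaced in $[1/2,1/2+\varepsilon]$ with $\varepsilon\to0$. Then $P(R=1)\to1$, so (A) alone suffices, although $mER/n$ may diverge. The criterion cannot be stated in terms of $ER$ in general.

For the Kolmogorov–Smirnov distance, only the spread of the levels matters. Let $\nu$ be the number of distinct values among $\lfloor u_1\rfloor,\dots,\lfloor u_d\rfloor$.

**Theorem 7** (Kolmogorov–Smirnov distance) *Under (A), $d_{KS}\xrightarrow{P}0$ if and only if $m\log(1+\nu)/n\to0$.*

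**Remark 8** One may append any levels whose distance from the range of $F$ is at least $a$. By the first step in the proof of Lemma 9, the corresponding sample and bootstrap quantiles are all correct with probability tending to one under (A). The limits of $d_{KS}$ and $d_{TV}$ are then unaffected.

## 3 Conclusion

For a fixed vector of discrete sample quantiles, any $m\to\infty$ with $m=o(n)$ is admissible. For a growing vector, the admissible range shrinks and depends on the distance used. Table 1 summarizes the results.

**Table 1** Necessary and sufficient conditions for bootstrap consistency

| Setting | Kolmogorov–Smirnov | Total variation |
|---|---|---|
| Tie levels, under (A) | $m\log(1+\nu)=o(n)$ | $mR_n=o_P(n)$ |
| Die, given $m$ | $K^2\ll m\ll n/\log\log K$ | $K^2\ll m\ll n/\sqrt K$ |
| Die, best $m$ | $K\ll(n/\log\log n)^{1/2}$ | $K\ll n^{2/5}$ |

We have treated i.i.d. data and exact ties. The condition $ma^2\to\infty$ is shown to be necessary only for the die. The constant $\kappa$ is identified as a limit in Lemma 12, but not in closed form. Whether the runs criterion extends to the block bootstrap for time series remains open.

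## Appendix: Proofs and auxiliary results

We write $\delta=\sqrt{m/n}$, and $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and Kullback–Leibler divergence. The general theorems are proved first. They use Lemmas 9–12, whose proofs are independent of the theorems.

### Proofs of the main results

*Proof of Theorem 4* By Lemma 9, we may replace $d_{TV}$, at an $L_1$ cost of $C/(a\sqrt m)$, by

$$D(\eta')=\mathrm{TV}\big(\mathcal L(s(\eta+\delta\eta')\mid\eta'),\ \mathcal L(s(\eta))\big).$$

Normal laws with identity covariance and means $x,y$ are within $|x-y|$ in total variation. Hence $D$ is $\delta$-Lipschitz, and the Gaussian Poincaré inequality gives $\operatorname{var}D(\eta')\le\delta^2$.

Put $\zeta=(\eta+\delta\eta')/\sqrt{1+\delta^2}$ and $\rho=\delta/\sqrt{1+\delta^2}$. Then $\zeta$ is standard normal and $s(\zeta)=s(\eta+\delta\eta')$. Also $\eta'=\rho\zeta+\sqrt{1-\rho^2}\,G$, with $G$ standard normal and independent of $\zeta$.

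Now $ED(\eta')$ is the total variation distance between the joint law of $(\eta',s(\zeta))$ and the product of its marginals. Conditioning on the second coordinate instead of the first gives

$$ED(\eta')=E\,\mathrm{TV}\big(\mathcal L(\eta'\mid s(\zeta)),\ \mathcal N(0,I)\big).$$

Up to null sets, each value of $s$ corresponds to a linear image of an orthant, which is a convex cone. Lemma 10 therefore yields

$$\big|ED(\eta')-E[2\Phi(\rho\sqrt V/2)-1]\big|\le4\rho^{2/3}.$$

Replacing $\rho$ by $\delta$ inside $\Phi$ costs at most $C\log(\delta/\rho)\le C\delta^2$, because $x\varphi(x)$ is bounded. □

*Proof of Theorem 5* By Lemma 9, $\mathrm{TV}(\mathcal L(R_n),\mathcal L(R))\to0$, so we may work with $R$. By Theorem 4, $d_{TV}$ tends to $0$ in probability if and only if $\delta^2V$ does. Likewise, $d_{TV}$ tends to $1$ if and only if $\delta^2V$ tends to $\infty$.

Lemma 11(i) gives $R\le CV+O_P(1)$. Since $\delta\to0$, it follows that $\delta^2V\xrightarrow P0$ implies $\delta^2R\xrightarrow P0$. It also follows that $\delta^2R\xrightarrow P\infty$ implies $\delta^2V\xrightarrow P\infty$.

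For the converses, Lemma 11(ii) with $r=t/\delta^2$ and $t\ge1$ gives

$$E\big[\delta^2V\,1(\delta^2R\le t)\big]\le C\,E\min(\delta^2R,t).$$

If $\delta^2R\xrightarrow P0$, take $t=1$ to obtain $\delta^2V\xrightarrow P0$. If $\delta^2V\xrightarrow P\infty$, then for every $A>0$,

$$P(\delta^2R\le t)\le P(\delta^2V\le A)+Ct/A,$$

and so $\delta^2R\xrightarrow P\infty$.

The comparison of expectations is Lemma 11(iii). Formula (1) holds because centered jointly normal variables with correlation $\varrho$ have opposite signs with probability $\pi^{-1}\arccos\varrho$. □

*Proof of Theorem 7* Let $(Z'_j)$ be the Gaussian sequence built from $\eta'$. For a vector with coordinates in $\{v_j,v_j^+\}$, every nonempty event of the form "$\le x$" prescribes the value $v_j$ on some index set $J$. Every $J$ arises in this way. By Lemma 9, we may thus replace $d_{KS}$ by

$$D_0=\max_J\big|P(Z_j+\delta Z_j'\ge0,\ j\in J\mid\eta')-P(Z_j\ge0,\ j\in J)\big|.$$

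Put $M=\max_j|Z_j'|$. Singletons $J$ show that $D_0\ge\Phi(\delta M)-1/2$.

For an upper bound we use the argument of Chernozhukov et al. (2015). The density of $\max_{j\in J}Z_j$ is $\varphi(t)h(t)$, where

$$h(t)=\sum_{j\in J}P(Z_i\le t\text{ for all }i\in J\setminus\{j\}\mid Z_j=t).$$

Regressing $Z_i$ on $Z_j$ shows that $h$ is nondecreasing. Hence $h(t)(1-\Phi(t))\le1$, and the density is at most $2$ on $[-1,1]$. By symmetry the same holds for the minimum, so $D_0\le2\delta M$.

It remains to find the order of $M$. The supremum of the Ornstein–Uhlenbeck process over a unit interval has Gaussian tails, so a union bound gives $EM\le C\sqrt{\log(1+\nu)}$. At least $\nu/2$ of the $u_j$ are at mutual distance at least $1$. Sudakov's inequality and $EM\ge E|N|$ give the matching lower bound. Since $\operatorname{var}M\le1$, the Paley–Zygmund inequality yields $P(M\ge EM/2)\ge c$. Thus $\delta M\xrightarrow P0$ if and only if $\delta^2\log(1+\nu)\to0$. □

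*Proof of Theorem 2* Here $a=1/K$, so (A) holds. Lemma 12 gives $mV/n\to\kappa\tau L$ in probability, and the first expression follows from Theorem 4. With $N$ independent of $L$, it equals $P(L\ge4N^2/(\kappa\tau))$, which is the second expression. □

*Proof of Theorem 1* We first show that $d_{KS}\xrightarrow P0$ forces (A). Let $j=\lfloor K/2\rfloor$ and $p=j/K$. The Berry–Esseen theorem gives $P(\widehat Q_p\le j)\to1/2$. For integers $i\ge0$ with $i=o(K)$, it also gives

$$P^*(\widehat Q^*_{p,m}\le j-i)=\Phi\Big((2+o_P(1))\sqrt m\,\big(\widehat F_n(j-i)-p\big)\Big)+o_P(1). \tag{2}$$

Take $i=0$. Since $2\sqrt n(\widehat F_n(j)-p)$ is asymptotically standard normal, (2) tends to $1/2$ in probability only if $m/n\to0$.

Next, suppose that $m/K^2$ is bounded along a subsequence, and take $i=\lceil K/\sqrt m\rceil$. Then $\sqrt m\,i/K$ is bounded, so (2) stays away from zero. But Hoeffding's inequality gives $P(\widehat Q_p\le j-i)\le e^{-2n/m}\to0$. This contradiction proves (A).

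Since $d_{KS}\le d_{TV}$, condition (A) is necessary in both parts. For the die, $\nu\asymp\log K$, so the criterion in (i) follows from Theorem 7. The criterion in (ii) follows from Theorem 2 along subsequences, because the limit there is positive for $\tau>0$.

Finally, a suitable $m$ exists exactly when $K^2\log\log K=o(n)$ in (i), and when $K^{5/2}=o(n)$ in (ii). These are the stated conditions. □

### Auxiliary results

We use two classical inequalities.

- A $\mathcal N(\theta,tI)$ vector conditioned on a convex set with nonempty interior satisfies $\operatorname{var}f\le tE|\nabla f|^2$ (Brascamp and Lieb 1976).
- If $P$ has density $f$ relative to $\mathcal N(\theta,I)$, then $\mathrm{KL}(P\|\mathcal N(\theta,I))\le\frac12E_P|\nabla\log f|^2$ (Gross 1975).

We also use the level-one inequality, familiar from Talagrand (1996): for an event $A$ of positive probability,

$$|E(\eta\mid A)|^2\le2\log(1/P(A)). \tag{3}$$

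Indeed, with $\mu=E(\eta\mid A)$, Jensen's inequality gives $e^{|\mu|^2}\le E(e^{\langle\mu,\eta\rangle}\mid A)\le e^{|\mu|^2/2}/P(A)$.

Let $q(s)$ be the vector whose $j$th entry is $v_j$ if $s_j=1$ and $v_j^+$ otherwise. The first lemma is a variant of the multinomial approximations of Carter (2002) and Ouimet (2021).

**Lemma 9** (Gaussian reduction) *Let $m\le n$. On an extension of the probability space there is a standard normal vector $\eta'$ such that, with $\eta$ an independent copy,*

$$\mathrm{TV}\big(\mathcal L(\widehat Q),\mathcal L(q(s(\eta)))\big)\le\frac C{a\sqrt n},\qquad E\,\mathrm{TV}\big(\mathcal L^*(\widehat Q^*_m),\mathcal L(q(s(\eta+\delta\eta'))\mid\eta')\big)\le\frac C{a\sqrt m}.$$

*Proof* We may assume $ma^2\ge2$; otherwise the second bound is trivial, and the first follows by taking $m=n$. Put $p_0=0$, $p_{d+1}=1$ and $g_j=p_j-p_{j-1}$. Then $g_j\ge a$, so $\sum_jg_j^{-1}\le a^{-2}$.

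*Step 1: reduction to signs.* If $\|\widehat F_n-F\|_\infty<a$, then $\widehat Q_{p_j}$ equals $v_j$ when $\widehat F_n(v_j)\ge p_j$, and $v_j^+$ otherwise. The same holds for the bootstrap sample. By the Dvoretzky–Kiefer–Wolfowitz inequality, the exceptional probabilities are at most $2e^{-2na^2}$ and, unconditionally, $4e^{-ma^2/2}$. It therefore suffices to approximate the signs.

*Step 2: a multinomial bound.* Let $(Y_1,\dots,Y_{d+1})$ be multinomial with size $k$ and cell probabilities $g_j'$, where $\lambda_j=kg_j'\ge1$. Let $T$ and $p'$ be the vectors of the first $d$ partial sums of $Y$ and $g'$. Let $U$ be independent and uniform on $[-\frac12,\frac12]^d$, and let $b\in[-\frac12,\frac12]^d$ be fixed. We claim that

$$\mathrm{KL}\big(\mathcal L(T+U+b)\,\big\|\,\mathcal L(kp'+\sqrt k\,B(p'))\big)\le C\sum_j\lambda_j^{-1}. \tag{4}$$

Put $\psi(y)=y\log y-y+1$. By Stirling's formula, the logarithm of the Poisson$(\lambda)$ probability of $y\ge0$ is at most

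$$-\tfrac12\log(2\pi\lambda)-\lambda\psi\big((y+\tfrac12)/\lambda\big)+C/(y+1).$$

The multinomial probability $f(Y)$ is a product of such probabilities, divided by the Poisson$(k)$ probability of $k$. We have $\psi(1+x)\ge x^2/2-x^3/6$ and $E(Y_j+1)^{-1}\le\lambda_j^{-1}$. Also $\operatorname{var}Y_j=\lambda_j(1-g_j')$ and $|E(Y_j-\lambda_j)^3|\le\lambda_j$. These facts give

$$E\log f(Y)\le A-\frac d2+C\sum_j\lambda_j^{-1},\qquad A=\tfrac12\log(2\pi k)-\tfrac12\sum_j\log(2\pi\lambda_j).$$

With $x_0=0$ and $x_{d+1}=k$, the Gaussian log-density at $x$ is

$$A-\sum_j\frac{(x_j-x_{j-1}-\lambda_j)^2}{2\lambda_j}. \tag{5}$$

Its expectation at $T+U+b$ is at least $A-d/2-C\sum_j\lambda_j^{-1}$. The density of $T+U+b$, evaluated at itself, is $f(Y)$. Subtracting proves (4).

*Step 3: the two samples.* Choose $b_j=kp_j-\lceil kp_j\rceil+\frac12$. Then, almost surely, $T_j\ge kp_j$ if and only if $T_j+U_j+b_j\ge kp_j$.

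For $k=n$ and $g'=g$, (4) and Pinsker's inequality prove the first assertion. They also provide a coupling with a bridge $B'$ such that, outside an event of probability $C/(a\sqrt n)$,

$$|n\widehat F_n(v_j)-np_j-\sqrt nB'(p_j)|\le1\quad\text{for all }j. \tag{6}$$

Let $\eta'$ correspond to $B'$.

Now condition on the data, take $k=m$, and let $g'$ be the empirical cell probabilities. The quantity $\chi^2=\sum_j(g_j'/g_j-1)^2$ has expectation at most $1/(na^2)$. We may thus assume both $\chi\le1/2$ and (6). By (4), $T+U+b$ is within $C/(a\sqrt m)$ of $mp'+\sqrt mB(p')$ in total variation.

By (5), the precision matrix of $B(p')$, standardized by that of $B(p)$, is the compression of $\operatorname{diag}(g_j/g_j')$ to a hyperplane. Its eigenvalues lie in $[2/3,2]$, and its Hilbert–Schmidt distance from the identity is at most $2\chi$. Replacing $B(p')$ by $B(p)$ therefore costs $C\chi$.

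By (6), $mp'$ differs from $mp+\sqrt m\,\delta B'(p)$ by at most $1$ in each coordinate. By (5), removing this difference costs $C/(a\sqrt m)$. We arrive at $mp+\sqrt m(B+\delta B')(p)$, which proves the second assertion. □

The next lemma is related to the improved logarithmic Sobolev inequalities of Fathi et al. (2016) for measures with a Poincaré inequality. For a cone, the barycenter alone controls the error.

**Lemma 10** (Noisy Gaussian cones) *Let $\zeta$ be a standard normal vector in $\mathbb R^d$ conditioned on a convex cone with nonempty interior, and put $\mu=E\zeta$. Let $Y=\rho\zeta+\sqrt{1-\rho^2}\,G$, where $G$ is an independent standard normal vector and $0<\rho^2\le1/2$. Then*

$$\big|\mathrm{TV}(\mathcal L(Y),\mathcal N(0,I))-\{2\Phi(\rho|\mu|/2)-1\}\big|\le4\rho^{2/3}.$$

*Proof* Conditioning on a cone does not change the law of the norm. Hence $E|\zeta|^2=E|Y|^2=d$ and $E\langle\zeta,Y\rangle=\rho d$.

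Put $t=1-\rho^2$ and $h(y)=E(\zeta\mid Y=y)$. Given $Y=y$, the vector $\zeta$ is $\mathcal N(\rho y,tI)$ conditioned on the cone. By the Brascamp–Lieb inequality, $\nabla h=(\rho/t)\operatorname{cov}(\zeta\mid Y=y)$ has operator norm at most $\rho$.

Both $\zeta$ and $G$ satisfy the Poincaré inequality with constant $1$. By tensorization, so does $Y$. Applying it to each coordinate of $h$ gives $E|h(Y)|^2\le|\mu|^2+\rho^2d$. Therefore

$$E|h(Y)-\rho Y|^2=E|h(Y)|^2-\rho^2d\le|\mu|^2.$$

The gradient of the log-density of $Y$ relative to $\mathcal N(0,I)$ is $(\rho/t)(h(y)-\rho y)$, and its mean is $\rho\mu$. Passing to the reference law $\mathcal N(\rho\mu,I)$ subtracts this mean. The inequalities of Gross and Pinsker then give

$$\mathrm{TV}(\mathcal L(Y),\mathcal N(\rho\mu,I))\le\tfrac12\rho|\mu|\sqrt{t^{-2}-1}\le2\rho x,\qquad x=\rho|\mu|.$$

Since $\mathrm{TV}(\mathcal N(\rho\mu,I),\mathcal N(0,I))=2\Phi(x/2)-1$, the difference in the lemma is at most $2\rho x$.

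If $\mu\ne0$, then $\langle Y,\mu\rangle/|\mu|$ has mean $x$ and variance at most $1$. Chebyshev's inequality at the threshold $x/2$ shows that both terms in the difference lie in $[1-8/x^2,1]$. Finally, $\min(2\rho x,8/x^2)\le4\rho^{2/3}$. □

**Lemma 11** (Barycenters and runs) *Put $\beta=-\log Ee^{-|N|}>0$. For any levels,*

(i) *$E\exp\{\beta R/2-V/(2\beta)\}\le1$;*

(ii) *$E[V1(R\le r)]\le C\,E\min(R,r)$ for all $r\in[1,\infty]$;*

(iii) *$\beta^2ER\le EV\le2H\le C\,ER$, where $H$ is the entropy of $s$.*

*Proof* Let $\mathcal F_j=\sigma(Z_1,\dots,Z_j)$, and let $A_j=\{s_j\ne s_{j+1}\}$ be the event of a *change at gap $j$*. Given $\mathcal F_j$ and $A_j$, the variable $s_{j+1}\eta_{j+1}$ is standard normal conditioned to exceed a nonnegative threshold. It is thus stochastically larger than $|N|$, while its overshoot is stochastically smaller than $|N|$. In particular,

$$E(Z_{j+1}^2\mid\mathcal F_j,A_j)\le1-\varrho_j^2. \tag{7}$$

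(i) Put $e_1=s_1$ and $e_{j+1}=s_{j+1}1(A_j)$, so that $|e|^2=R$. Successive conditioning gives $E\exp(\beta R-\langle e,\eta\rangle)\le1$. Moreover,

$$E(\langle e,\eta\rangle\mid s)\le\sqrt{RV}\le\beta R/2+V/(2\beta).$$

Jensen's inequality, conditionally on $s$, proves (i).

(ii) The case $d=1$ is trivial. For $d\ge2$ we encode $s$ by a binary tree.

*Step 1: the code.* Nodes are index intervals $I=[i,i']$ with $i<i'$, of length $|I|=u_{i'}-u_i$. The root is $[1,d]$. The *central gap* of $I$ is the $j$ with $u_j\le(u_i+u_{i'})/2<u_{j+1}$. The children are $[i,j]$ and $[j+1,i']$, where singletons are omitted. Each child has length at most $|I|/2$, and each gap is central for exactly one node.

Call a node *active* if it contains a change, and let $M$ be the number of active nodes. Record $s_1$ and whether the root is active. Then, for each active node in depth-first order, record whether each child is active and whether the central gap is a change. This is a prefix code of length $\Lambda=2+3M$. By (3) and Kraft's inequality, $E\exp(V/2-\Lambda\log2)\le1$. Hence

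$$E(V-2\Lambda\log2)_+\le2. \tag{8}$$

It remains to show that $E[M1(R\le r)]\le C\,E\min(R,r)$.

*Step 2: counting active nodes.* Fewer than $R$ nodes have a change at the central gap. These include all leaves of the tree of active nodes, so fewer than $R$ nodes have two active children. Every other active node has all its changes in one child. Let $M_1$ count those for which this is the left child. The right child is treated in the same way after reversing time.

For a gap $j$, let $I_1\subset I_2\subset\cdots$ be the nodes whose left child contains that gap. Let $D_j$ be the number of these nodes for which $s$ is constant from index $j+1$ to the right endpoint. Assigning each node to its last change shows that $M_1\le\sum_j1(A_j)D_j$. We claim that

$$E(D_j\mid\mathcal F_j,A_j)\le C. \tag{9}$$

On $\{R\le r\}$, only the first $\lfloor r\rfloor-1$ changes can contribute. The number of changes before gap $j$ is $\mathcal F_j$-measurable. So (9) gives $E[M_1 1(R\le r)]\le C\,E\min(R,r)$, as required.

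*Step 3: proof of (9).* Let $t_i$ be the distance, on the $u$-scale, from $u_{j+1}$ to the right endpoint of $I_i$. Then $|I_i|/2\le t_i\le|I_i|$. It follows that $t_1\ge\Delta_j$ and $t_{i+2}\ge2t_i$. Put $T_i=\exp(t_{2i-1})-1$, so that $T_1\ge1-\varrho_j^2$ and $T_{i+1}\ge2T_i$.

By symmetry, suppose that $x=Z_{j+1}>0$. The Ornstein–Uhlenbeck process at time $u_{j+1}+t$ is $e^{-t/2}(x+W(e^t-1))$, where $W$ is an independent Brownian motion. Thus $D_j\ge2k-1$ implies

$$G_i:=W(T_i)/\sqrt{T_i}\ge-x/\sqrt{T_i}\quad\text{for }i\le k.$$

By (7), the conditional probability that $x^2>T_{\lceil k/2\rceil}$ is at most $2^{1-k/2}$. Otherwise, we must have $G_i\ge-1$ for $\lceil k/2\rceil\le i\le k$.

The $G_i$ form a Gaussian Markov chain with standard normal marginals and successive correlations at most $2^{-1/2}$. Let $\Pi$ be one of its transition operators, and let $f$ vanish outside $[-1,\infty)$. The Hermite expansion and the Cauchy–Schwarz inequality give, in $L_2(\mathcal N(0,1))$,

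$$\|\Pi f\|^2\le\tfrac12\|f\|^2+\tfrac12(Ef(N))^2\le\lambda^2\|f\|^2,\qquad\lambda^2=\tfrac12(1+\Phi(1))<1.$$

Consequently, $P(D_j\ge2k-1\mid\mathcal F_j,A_j)\le2^{1-k/2}+\lambda^{\lfloor k/2\rfloor}$. Summing over $k$ proves (9).

(iii) The first inequality follows from (i) by Jensen's inequality, and the second from (3). For the third, $H\le E\Lambda\log2$, and $EM\le C\,ER$ by Step 2 with $r=\infty$. □

The last lemma shows that, for the die, $V$ behaves like an additive functional of the bridge. Convergence of local functionals to local time is classical; see Jacod (1998). The additional difficulty here is that $V$ depends on all signs at once.

**Lemma 12** (Local time limit) *Take the levels $j/K$ and construct $V$ from one Brownian bridge $B$ with local time $L$. There is $\kappa\in(0,\infty)$ such that, as $K\to\infty$,*

$$V/\sqrt K\xrightarrow P\kappa L\qquad\text{and}\qquad EV/\sqrt K\to\kappa\sqrt{\pi/2}.$$

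*Proof* Put $S_i=\sqrt KB(i/K)$ and $\xi_i=S_i-S_{i-1}$. The vector $\xi$ is standard normal on the hyperplane $\sum_i\xi_i=0$, so it is an isometric image of $\eta$. Hence $V=\|f\|^2$, where

$$f(i)=E(S_i\mid s),\qquad\|f\|^2=\sum_i(f(i)-f(i-1))^2.$$

Let $\Omega$ be the measure under which a path has a Lebesgue-distributed starting point and independent standard normal steps. For $1\le i<i'\le K-1$, the density of $(S_i,\dots,S_{i'})$ relative to $\Omega$ is at most

$$\{K/(2\pi i(K-i'))\}^{1/2}. \tag{10}$$

*Step 1: dependence on boundary values.* Consider a Gaussian random walk bridge from $x$ to $y$ on an integer interval, conditioned on given signs at the interior points. Let $f_{x,y}$ be its mean path. We claim that

$$\|f_{x,y}-f_{0,0}\|\le|x|+|y|. \tag{11}$$

The density is log-supermodular in the interior and boundary values jointly. Raising $x$ by $\varepsilon>0$ therefore raises the path stochastically (Karlin and Rinott 1980). In particular, $h=f_{x+\varepsilon,y}-f_{x,y}\ge0$.

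Given all other values, an interior value is $\mathcal N(z,1/2)$ conditioned on a half-line, where $z$ is the average of its neighbors. Its mean $\psi(z)$ has derivative equal to twice its variance, which is at most $1$. So $z-\psi(z)$ is nondecreasing, and its expectation increases when $x$ is raised. This says that $h(i)\le(h(i-1)+h(i+1))/2$.

Thus $h$ is convex and nonnegative, with end values $\varepsilon$ and $0$. It is therefore monotone, and $\|h\|\le\varepsilon$. Changing one boundary value at a time proves (11).

*Step 2: cutting the path.* Call $i$ a change point if $s_{i-1}\ne s_i$. Fix $\ell$ and split the indices into blocks $\{b\ell+1,\dots,(b+1)\ell\}$. Let $A_\ell$ be the number of blocks containing a change point.

The $\Omega$-measure of paths with $\ell$ steps that change sign is the expected range of the walk, which is at most $C\sqrt\ell$. We bound the probability for the first block and the last two blocks by $1$, and apply (10) to the others. A one-step application of (10) gives a second bound. For $\ell\le K$ we obtain

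$$EA_\ell\le C\sqrt{K/\ell},\qquad\sum_iE\big[\xi_i^4\,1(i\text{ is a change point})\big]\le C\sqrt K. \tag{12}$$

Let $\Gamma$ consist of $0$, $K$, and the first and last change point in each block. Given $s$ and the values of $S$ on $\Gamma$, the segments between consecutive points of $\Gamma$ are independent conditioned bridges. Let $f^\Gamma$ be the concatenation of their mean paths $f_{0,0}$.

At a change point, $S_i^2\le\xi_i^2\le\ell^{1/4}+\ell^{-1/4}\xi_i^4$. Jensen's inequality, (11) and (12) therefore give

$$E\|f-f^\Gamma\|^2\le4E\sum_{i\in\Gamma}S_i^2\le C\ell^{-1/4}\sqrt K. \tag{13}$$

A segment either joins the first and last change point of one block, or has constant interior signs. There are at most $A_\ell+1$ segments that are not of the first kind. A bridge with $k$ steps from $0$ to $0$ is positive at all interior points with probability $1/k$, by cyclic invariance. By (3), such a segment contributes at most $2\log k$ to $\|f^\Gamma\|^2$.

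At most $A_{2^i\ell}+1$ of these segments are longer than $2^i\ell$, since their right endpoints lie in different blocks of that length. None is longer than $K$. By (12), their expected total contribution is at most

$$C\sqrt{K/\ell}\,\Big(\log\ell+\sum_{i\ge0}2^{-i/2}\Big).$$

The contribution of the segment between the first and last change point of block $b$ is a function $w_b=w(S_{b\ell},\dots,S_{(b+1)\ell})$ of the signs. For fixed $\ell$, it is bounded, and it vanishes when these signs are constant. Let $V^{(\ell)}$ be the sum of the $w_b$ over $b\ge1$ with $(b+1)\ell<K$. The omitted blocks contribute a bounded amount for fixed $\ell$. Together with (13), this shows that

$$\limsup_{K\to\infty}K^{-1/2}E\big(\sqrt V-\sqrt{V^{(\ell)}}\big)^2\le C\ell^{-1/4}. \tag{14}$$

*Step 3: the local functional.* Put $\kappa_\ell=\ell^{-1}\int w\,d\Omega<\infty$. The successive pieces of length $\ell$ of a Brownian motion form a Harris recurrent chain. Its invariant measure is Wiener measure with a Lebesgue-distributed start. Under this measure, the local time at zero of one piece has integral $\ell$.

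For a Harris recurrent chain, the ratio of the partial sums of two integrable functions converges almost surely to the ratio of their integrals, provided the denominator integral is nonzero (Meyn and Tweedie 2009, Theorem 17.3.2). Suppose for the moment that $B$ is a Brownian motion, with local time $L_t$ up to time $t$. By scaling, for fixed $t<1$,

$$K^{-1/2}\sum_{b\ge1,\ (b+1)\ell\le tK}w_b\xrightarrow P\kappa_\ell L_t.$$

The law of the bridge on $[0,t]$ is absolutely continuous with respect to Wiener measure, so this also holds for the bridge.

By (10), the normalized expected contribution of the remaining blocks has upper limit at most

$$\kappa_\ell\int_t^1\{2\pi x(1-x)\}^{-1/2}dx.$$

Letting $t\uparrow1$ gives $V^{(\ell)}/\sqrt K\xrightarrow P\kappa_\ell L$. The same estimate over all blocks gives $\limsup EV^{(\ell)}/\sqrt K\le\kappa_\ell\sqrt{\pi/2}$.

*Step 4: removing the blocks.* By (14) and Fatou's lemma,

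$$(\sqrt{\kappa_\ell}-\sqrt{\kappa_{\ell'}})^2\,EL\le C(\ell^{-1/4}+\ell'^{-1/4}).$$

Hence $\kappa_\ell$ converges to a finite limit $\kappa$. Using (14) again, we get $V/\sqrt K\xrightarrow P\kappa L$ and $\limsup EV/\sqrt K\le\kappa\sqrt{\pi/2}$. Since $EL=\sqrt{\pi/2}$, Fatou's lemma gives the matching lower limit.

Finally, $\Delta_j\ge4/K$ for all $j$, because the logit function has derivative at least $4$. So (1) gives $ER\ge c\sqrt K$, and Lemma 11(iii) shows that $\kappa>0$. □

## References

Banerjee, I., Chakrabarty, S. (2025). CLT and Edgeworth expansion for m-out-of-n bootstrap estimators of the Studentized median. arXiv:2505.11725.

Bickel, P. J., Götze, F., van Zwet, W. R. (1997). Resampling fewer than n observations: gains, losses, and remedies for losses. *Statistica Sinica*, 7, 1–31.

Bickel, P. J., Sakov, A. (2008). On the choice of m in the m out of n bootstrap and confidence bounds for extrema. *Statistica Sinica*, 18, 967–985.

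Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *The Annals of Statistics*, 30, 708–730.

Chernozhukov, V., Chetverikov, D., Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, 45, 2309–2352.

Chernozhukov, V., Fernández-Val, I., Melly, B., Wüthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *Journal of the American Statistical Association*, 115, 123–137.

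Efron, B. (1979). Bootstrap methods: another look at the jackknife. *The Annals of Statistics*, 7, 1–26.

Fathi, M., Indrei, E., Ledoux, M. (2016). Quantitative logarithmic Sobolev inequalities and stability estimates. *Discrete and Continuous Dynamical Systems*, 36, 6835–6853.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1061–1083.

Hall, P., Miller, H. (2009). Using the bootstrap to quantify the authority of an empirical ranking. *The Annals of Statistics*, 37, 3929–3959.

Jacod, J. (1998). Rates of convergence to the local time of a diffusion. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 34, 505–544.

Jentsch, C., Leucht, A. (2016). Bootstrapping sample quantiles of discrete data. *Annals of the Institute of Statistical Mathematics*, 68, 491–539.

Karlin, S., Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, 10, 467–498.

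Meyn, S., Tweedie, R. L. (2009). *Markov chains and stochastic stability* (2nd ed.). Cambridge: Cambridge University Press.

Ouimet, F. (2021). A precise local limit theorem for the multinomial distribution and some applications. *Journal of Statistical Planning and Inference*, 215, 218–233.

Pitman, J. (1999). The distribution of local times of a Brownian bridge. In *Séminaire de Probabilités XXXIII* (pp. 388–394). Berlin: Springer.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16, 243–258.
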